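\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\nn}[1]{\left|#1\right|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Neural Metriplectic Systems from One Projection Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameterization theorem for neural metriplectic systems of Gruber, Lee, Lim, Park, and Trask is derived from a single identity for orthogonal projectors, without exterior algebra or diagonalization. The same identity turns their universal approximation result into a statement about continuity, and their trajectory error bound then follows from one application of Gr\"onwall's inequality. The shorter argument also gives constants which are independent of the networks, and it closes two gaps in the original analysis.
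\end{abstract}

\section{Introduction}

Metriplectic, or GENERIC, systems \citep{morrison1986,grmela1997} describe dissipative motion in a form which makes the two laws of thermodynamics visible. In finite dimensions, such a system consists of an energy $E$, an entropy $S$, and two $n\times n$ matrix fields satisfying
\begin{equation}\label{eq:axioms}
L^\T=-L,\qquad M^\T=M\succeq0,\qquad L\nabla S=M\nabla E=0.
\end{equation}
The state evolves by $\dot x=f(x)$, where $f=L\nabla E+M\nabla S$. Along every solution,
\begin{equation}\label{eq:laws}
\dot E=\nabla E\cdot L\nabla E+\nabla S\cdot M\nabla E=0,\qquad
\dot S=-\nabla E\cdot L\nabla S+\nabla S\cdot M\nabla S\geq0.
\end{equation}

Learning such a system requires a model class in which \eqref{eq:axioms} holds for all values of the weights. The neural metriplectic systems (NMS) of \citet{gruber2025} provide one by conjugating learnable matrices with the projectors onto $\nabla S^\perp$ and $\nabla E^\perp$. Their main theorem (Theorem 3.4 there) says that this produces exactly the nondegenerate solutions of \eqref{eq:axioms}. From it they obtain universal approximation (Proposition 3.7) and a second theorem bounding the trajectory error (Theorem 3.9).

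All three results are proved here, starting from the observation that metriplectic operators are \emph{fixed points} of this conjugation. Since conjugation is continuous, networks close to the true data are sent to metriplectic operators close to the true ones, and no perturbation estimates are needed. The trajectories are then compared through the vector field $f$ alone.

\paragraph{Contributions.} Relative to the original analysis, this note offers the following. {\bf (1)} The parameterization theorem is deduced from a two-line lemma. {\bf (2)} Universal approximation is deduced from the same lemma and continuity. {\bf (3)} The error bound is obtained pointwise in time, with constants independent of the tolerance and the networks. {\bf (4)} The learned trajectory is shown to stay in the region of approximation for all time.

\section{Previous and Related Work}\label{sec:related}

The closest work is \citet{gruber2025}, which contains the only full treatment of these three results known to us. Table~\ref{tab:comparison} compares its proofs with the present ones.

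\paragraph{The original argument.} \citet{gruber2025} verify \eqref{eq:axioms} for expressions in the exterior algebra and then convert these to projected matrices. Their converse is already short: it takes $A=L$, a choice which is kept here, and diagonalizes $M$. Their approximation proof tracks explicit tolerances through two auxiliary lemmas, and their error proof splits each of $L\nabla E$ and $M\nabla S$ into four differences. Two steps need repair. First, an eigenvector factor of $M$ is uniformly approximated by networks, although it may admit no continuous choice (see Section~\ref{sec:example}). Second, the learned energy is said to have bounded sublevel sets on the basis of an inequality known only on a compact set. A $\tanh$ network is bounded, so it never has this property. Neither step is used below.

\paragraph{Other parameterizations.} Earlier architectures which enforce \eqref{eq:axioms} exactly include GNODE \citep{lee2021} and GFINN \citep{zhang2022}, the latter with its own universal approximation theorem. That conjugation by projectors is \emph{sufficient} for \eqref{eq:axioms} is observed in Remark 3.3 of \citet{gruber2025}. It is checked directly, for Fourier multipliers, by \citet{sulskis2026}, and the corresponding half of our proof is the same check. Representations of vector fields with given integrals or Lyapunov functions appear much earlier in \citet{mclachlan1998}.

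\paragraph{Error estimates.} Gr\"onwall bounds are common for learned dynamics. For example, \citet{loya2025} give one which assumes a bounded learned solution and involves the Lipschitz constant of the network. In the port-Hamiltonian setting, \citet{dipersio2026} compare stochastic trajectories up to their exit from a compact set, while \citet{betteti2026} obtain confinement by building coercivity into the architecture. The tools used here are classical. The comparison which needs a Lipschitz constant for only one of the two fields is the ``fundamental lemma'' of \citet[Section I.10]{hairer1993}, and the confinement step adapts the Lagrange--Dirichlet stability argument.

\begin{table}[htb]
\centering
\caption{Ingredients of the two sets of proofs. Both also use the density of two-layer networks and Gr\"onwall's inequality.}
\label{tab:comparison}
\vspace{2mm}
\small
\begin{tabular}{p{0.17\linewidth}p{0.41\linewidth}p{0.32\linewidth}}
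\toprule
Result & \citet{gruber2025} & This note\\
\midrule
Parameterization & Bivector calculus, conversion to matrices, diagonalization & The identity $X=\Pi X\Pi$\\[1mm]
Approximation & Norm comparison lemma, projector perturbation lemma, separate estimates for $L$ and $M$ & Continuity of conjugation and of the square root\\[1mm]
Error bound & Eight differences, four Lipschitz constants & Two differences, one Lipschitz constant\\
\bottomrule
\end{tabular}
\end{table}

\section{Formulation and Analysis}\label{sec:formulation}

The results are stated in this section and proved in Appendix~\ref{app:proofs}. Throughout, $\nn{\cdot}$ is the Euclidean norm on vectors and the spectral norm on matrices.

\subsection{Orthogonal projectors}

An orthogonal projector is a matrix with $\Pi=\Pi^2=\Pi^\T$. For a vector $v\neq0$ and a function $h$ with $\nabla h\neq0$, write
\[
P(v)=I-\frac{vv^\T}{\nn{v}^2},\qquad P_h^\perp=P(\nabla h).
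\]
Thus $P(v)$ is the orthogonal projector whose kernel is spanned by $v$. The following elementary fact supplies the algebra for everything below.

\begin{lemma}\label{lem:fixed}
Let $X^\T=\pm X$. If $X$ vanishes on the kernel of an orthogonal projector $\Pi$, then $X=\Pi X\Pi$.
\end{lemma}

\subsection{Metriplectic operators}

As in \citet[Remark 3.5]{gruber2025}, the Jacobi identity is not imposed on $L$.

\begin{definition}
Let $E,S$ be $C^1$ near a set $K\subset\R^n$. The data $L,M,E,S$ are \emph{metriplectic} on $K$ if \eqref{eq:axioms} holds there. They are \emph{nondegenerate} on $K$ if neither $\nabla E$ nor $\nabla S$ has a zero in $K$.
\end{definition}

The main theorem can now be stated, with the role of the rank made explicit. The case $r=n$ places no restriction on $M$.

\begin{theorem}[Theorem 3.4 of \citealp{gruber2025}]\label{thm:main}
Let $\nabla E,\nabla S\neq0$ on $K$, and let $1\leq r\leq n$. The data $L,M,E,S$ are metriplectic with $\operatorname{rank}M\leq r$ on $K$ if and only if
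\begin{equation}\label{eq:param}
L=P_S^\perp AP_S^\perp,\qquad M=P_E^\perp BDB^\T P_E^\perp
\end{equation}
for a skew-symmetric $A:K\to\R^{n\times n}$, a symmetric positive semidefinite $D:K\to\R^{r\times r}$, and some $B:K\to\R^{n\times r}$. In particular, the metriplectic equations of motion with energy $E$ and entropy $S$ are precisely those of the form
\[
\dot x=P_S^\perp AP_S^\perp\nabla E+P_E^\perp BDB^\T P_E^\perp\nabla S
\]
for some $r\leq n$.
\end{theorem}

\begin{remark}
The wedge product formula used to implement NMS is recovered by multiplying out. With $u=\nabla S/\nn{\nabla S}$, skew-symmetry gives $u^\T Au=0$, so $P_S^\perp AP_S^\perp=A-\big((Au)u^\T-u(Au)^\T\big)$. The subtracted matrix represents $Au\wedge u$.
\end{remark}

\subsection{Network parameterizations}

A \emph{two-layer network} is a function $x\mapsto c_0+\sum_{i=1}^Nc_i\tanh(w_i\cdot x+\theta_i)$, or an array of such functions. Following \citet{gruber2025}, an \emph{NMS} of inner dimension $r$ is specified by two-layer networks for $\tilde E$, $\tilde S$, $\tilde B$, the strictly lower-triangular part of a skew-symmetric $\tilde A$, and a lower-triangular factor $\tilde R$ of $\tilde D=\tilde R\tilde R^\T$. Its operators $\tilde L,\tilde M$ are given by \eqref{eq:param}, and its vector field is $\tilde f=\tilde L\nabla\tilde E+\tilde M\nabla\tilde S$. On the open set where $\nabla\tilde E,\nabla\tilde S\neq0$, an NMS is $C^\infty$, and it is metriplectic by Theorem~\ref{thm:main}.

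The only approximation property of networks needed is the classical density theorem \citep{hornik1991,li1996}, on which the original proof also relies. Its short proof is recalled in Appendix~\ref{app:extra}.

\begin{lemma}\label{lem:density}
Let $K\subset\R^n$ be compact. Every continuous $h:K\to\R$ is a uniform limit of two-layer networks $h_j$. If $h$ is $C^1$ near $K$, then one can also arrange that $\nabla h_j\to\nabla h$ uniformly on $K$.
\end{lemma}

\subsection{Approximation and error}

Since the true operators are unchanged by conjugation, density passes from networks to NMS.

\begin{proposition}[Proposition 3.7 of \citealp{gruber2025}]\label{prop:approx}
Let $L,M,E,S$ be nondegenerate metriplectic data on a compact set $K$, with $L,M$ continuous. There is a sequence of NMS, each nondegenerate and $C^\infty$ near $K$, such that
\[
(L_j,M_j,E_j,S_j,\nabla E_j,\nabla S_j)\longrightarrow(L,M,E,S,\nabla E,\nabla S)\quad\text{uniformly on }K.
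\]
In particular, their vector fields converge uniformly to $f$ on $K$.
\end{proposition}

To compare trajectories, consider data on an open set $U\subset\R^n$. For $x_0\in U$ and $\delta\geq0$, define
\[
\Sigma_\delta(x_0)=\{z\in U:\ \nn{E(z)-E(x_0)}\leq\delta,\ \ S(z)\geq S(x_0)-\delta\}.
\]
These are the states which \eqref{eq:laws} permits, up to a margin $\delta$.

\begin{theorem}[Theorem 3.9 of \citealp{gruber2025}, strengthened]\label{thm:error}
Let $L,M,E,S$ be metriplectic on $U$, with $L,M,\nabla E,\nabla S$ locally Lipschitz, and nondegenerate on a compact set $K\subset U$. Let $a\geq1$ be a Lipschitz constant for $f$ on $K$. For all $\varepsilon,\delta>0$ there is an NMS, nondegenerate on $K$, with the following property. Whenever $\Sigma_\delta(x_0)\subset K$, the solutions of $\dot x=f(x)$ and $\dot{\tilde x}=\tilde f(\tilde x)$ starting at $x_0$ exist and remain in $K$ for all $t\geq0$, and for all $t,T\geq0$,
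\begin{equation}\label{eq:bound}
\nn{x(t)-\tilde x(t)}\leq\frac{\varepsilon}{a}\left(e^{at}-1\right),\qquad
\left(\int_0^T\nn{x-\tilde x}^2dt\right)^{1/2}\leq\frac{\varepsilon}{a}\left(e^{aT}-1\right).
\end{equation}
\end{theorem}

The constant $a$ exists because a locally Lipschitz map is Lipschitz on every compact set.

\begin{remark}[Recovering the original statement]\label{rem:recover}
\citet{gruber2025} assume nondegenerate data with $L,M\in C^1$ and Lipschitz gradients, such that some $H\in\{E,-S\}$ has bounded, hence compact, sublevel sets. The set $\Sigma_\delta(x_0)$ is then a closed subset of $\{H\leq H(x_0)+\delta\}$, so it can serve as $K$. Since
\[
\left(e^{aT}-1\right)^2\leq e^{2aT}-2e^{aT}+T+1,
\]
estimate \eqref{eq:bound} gives their bound $\varepsilon\nn{b/a}\sqrt{e^{2aT}-2e^{aT}+T+1}$, with $b=1$ and with $a$ independent of $\varepsilon$.

There is a reason to localize the hypotheses. A $C^1$ function on $\R^n$ with bounded sublevel sets has a critical point at its minimum, so nondegeneracy cannot hold on all of $\R^n$, or even on a whole nonempty sublevel set. When $H$ has compact sublevel sets, Theorem~\ref{thm:error} needs nondegeneracy only on $\Sigma_0(x_0)$. Indeed, the compact sets $\Sigma_\delta(x_0)$ decrease to $\Sigma_0(x_0)$ as $\delta\downarrow0$, so they too avoid the closed set of critical points once $\delta$ is small.
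\end{remark}

\begin{remark}[Trained networks and inner dimension]\label{rem:rank}
The proof shows that \eqref{eq:bound} holds for every NMS, however it was obtained, which is nondegenerate on $K$ and satisfies
\begin{equation}\label{eq:close}
|\tilde E-E|<\delta/2,\qquad|\tilde S-S|<\delta/2,\qquad|\tilde f-f|\leq\varepsilon\qquad\text{on }K.
\end{equation}
As in the original statements, the last two results do not prescribe $r$. The proof uses $r=n$, and works unchanged for any $r$ such that $M=CC^\T$ with $C:K\to\R^{n\times r}$ continuous. Appendix~\ref{app:extra} shows that \eqref{eq:close}, and hence Theorem~\ref{thm:error}, can be achieved with every $r\geq1$.
\end{remark}

\section{Example}\label{sec:example}

A damped spin illustrates both remarks. On $\R^3$, the data
\[
E=\tfrac12\nn{x}^2,\qquad S=x_3,\qquad L=e_1e_2^\T-e_2e_1^\T,\qquad M=\nn{x}^2I-xx^\T
\]
satisfy \eqref{eq:axioms}. They are degenerate at the origin but not on the shell $K=\{1/2\leq\nn{x}^2\leq3/2\}$, which contains $\Sigma_{1/4}(x_0)$ whenever $\nn{x_0}=1$. Theorem~\ref{thm:error} therefore gives a single NMS satisfying \eqref{eq:bound} for all initial states on the unit sphere.

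Although $M$ has rank two on $K$, it cannot be approximated there with $r=2$. Suppose that $C$ is a continuous $3\times2$ matrix field with $\nn{CC^\T-M}<1$ on the unit sphere. Every unit tangent vector $w$ has $w\cdot Mw=1$, so $C^\T w\neq0$. Hence $C^\T$ maps each tangent plane isomorphically onto $\R^2$. The preimage of $(1,0)$ is then a continuous tangent field without zeros, contradicting the hairy ball theorem. In particular, the $3\times2$ eigenvector factor of $M$ has no continuous choice, which is why the square root $M^{1/2}$ is used below.

\section{Conclusion}

The parameterization, approximation, and error results for NMS have been obtained from a projection identity, continuity, and Gr\"onwall's inequality. The two laws of thermodynamics enter the error analysis only to keep the trajectories in the region where the networks are accurate. Like the original, the argument gives no bound on network width and does not enforce the Jacobi identity.

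\appendix

\section{Proof of Theoretical Results}\label{app:proofs}

The projection identity comes first, followed by the main theorem.

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
The hypothesis says that $X(I-\Pi)=0$, so $X=X\Pi$. Transposing gives $X=\Pi X$, and hence $X=\Pi X\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A map $X\mapsto CXC^\T$ preserves skew-symmetry, symmetry, and positive semidefiniteness, and does not increase rank. Since also $P_h^\perp\nabla h=0$, the operators \eqref{eq:param} satisfy \eqref{eq:axioms} and $\operatorname{rank}M\leq r$.

Conversely, \eqref{eq:axioms} and Lemma~\ref{lem:fixed} give
\begin{equation}\label{eq:fixed}
L=P_S^\perp LP_S^\perp,\qquad M=P_E^\perp MP_E^\perp.
\end{equation}
For $r=n$, this is \eqref{eq:param} with $(A,B,D)=(L,I,M)$. For smaller $r$, choose $B$ at each point to have $r$ orthonormal columns whose span contains the range of $M$, and put $D=B^\T MB$. The kernel of the projector $BB^\T$ lies in $(\operatorname{range}M)^\perp=\ker M$. Lemma~\ref{lem:fixed} thus gives $BDB^\T=M$, and \eqref{eq:fixed} is again \eqref{eq:param}.
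\end{proof}

Universal approximation follows by passing to the limit in the parameterization.

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
The field $C=M^{1/2}$ is continuous, being the uniform limit of $p_j(M)$ for any polynomials with $p_j(s)\to\sqrt s$ uniformly on $[0,\max_K\nn{M}]$. By Lemma~\ref{lem:density}, applied entrywise, there are networks with $A_j$ skew-symmetric such that $E_j\to E$, $S_j\to S$, and
\[
Z_j:=(A_j,B_j,\nabla E_j,\nabla S_j)\longrightarrow Z:=(L,C,\nabla E,\nabla S)
\]
uniformly on $K$. Take $R_j=I$. The resulting NMS has operators $(L_j,M_j)=\Phi(Z_j)$, where
\[
\Phi(A,B,u,v)=\big(P(v)AP(v),\ P(u)BB^\T P(u)\big).
\]
The map $\Phi$ is continuous on the open set $\{u\neq0,\ v\neq0\}$, so it is uniformly continuous on a compact neighborhood of $Z(K)$ within that set. After finitely many terms are discarded, this neighborhood contains every $Z_j(K)$. Each NMS is then nondegenerate and smooth near $K$, and $\Phi(Z_j)\to\Phi(Z)$ uniformly. Finally, $\Phi(Z)=(L,M)$ by \eqref{eq:fixed}.
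\end{proof}

It remains to confine the two trajectories and compare them.

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Proposition~\ref{prop:approx} provides an NMS which is nondegenerate near $K$ and satisfies \eqref{eq:close}. The set $\Sigma=\Sigma_\delta(x_0)$ is closed in $K$, hence compact, and $x$ stays in $\Sigma$ by \eqref{eq:laws}. The NMS also obeys \eqref{eq:laws}, so $\tilde E(\tilde x(t))=\tilde E(x_0)$ and $\tilde S(\tilde x(t))\geq\tilde S(x_0)$. Whenever $\tilde x(t)\in\Sigma$, applying \eqref{eq:close} at $x_0$ and at $\tilde x(t)$ yields
\[
\nn{E(\tilde x(t))-E(x_0)}<\delta,\qquad S(\tilde x(t))>S(x_0)-\delta.
\]
These inequalities are strict, so $\tilde x$ never meets the boundary of $\Sigma$ and therefore cannot leave $\Sigma$. Both solutions stay in a compact set near which their vector fields are locally Lipschitz, so both exist for all $t\geq0$.

Since $x,\tilde x\in K$,
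\[
|\dot x-\dot{\tilde x}|\leq|f(x)-f(\tilde x)|+|f(\tilde x)-\tilde f(\tilde x)|\leq a\nn{x-\tilde x}+\varepsilon.
\]
Thus $y=\nn{x-\tilde x}+\varepsilon/a$ satisfies $y(t)\leq\varepsilon/a+a\int_0^ty\,d\tau$, and Gr\"onwall's inequality gives $y(t)\leq(\varepsilon/a)e^{at}$. This is the first bound in \eqref{eq:bound}. For the second, $g(t)=e^{at}-1$ satisfies $0\leq g\leq\dot g$ because $a\geq1$, and so
\[
\int_0^Tg^2\,dt\leq\int_0^T2g\dot g\,dt=g(T)^2.\qedhere
\]
\end{proof}

\section{Supplementary Details}\label{app:extra}

\paragraph{Density of networks.} The following is the standard argument by differentiation in the weights; see \citet{pinkus1999}.

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Let $V$ be the closure of the two-layer networks in $C^1(\R^n)$ for the seminorm $\sup_K(\nn{h}+\nn{\nabla h})$. It is a linear space. By induction on the multi-index $\alpha$, it contains
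\[
\partial_w^\alpha\tanh(w\cdot x+\theta)=x^\alpha\tanh^{(|\alpha|)}(w\cdot x+\theta)
\]
for all $w,\theta$, because difference quotients in $w$ converge in this seminorm. Set $w=0$ and choose $\theta$ with $\tanh^{(|\alpha|)}(\theta)\neq0$, which is possible because $\tanh$ is not a polynomial. It follows that $V$ contains all polynomials. By the Weierstrass theorem, polynomials are uniformly dense in $C(K)$, and they are dense in $C^1(\R^n)$ for the seminorm above. A function which is $C^1$ only near $K$ is first multiplied by a smooth cutoff equal to one near $K$.
\end{proof}

\paragraph{Arbitrary inner dimension.} The last claim of Remark~\ref{rem:rank} is not needed elsewhere. Its proof regularizes the rank-one matrix $Mss^\T M/(s^\T Ms)$, familiar from quasi-Newton updates, at $s=\nabla S$. For $\eta>0$, put
\[
q=\nabla S\cdot M\nabla S,\qquad c=\frac{M\nabla S}{\sqrt{q+\eta}}.
\]
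The field $c$ is continuous and orthogonal to $\nabla E$, so $L,cc^\T,E,S$ are nondegenerate metriplectic data on $K$. Since $\nn{M\nabla S}^2\leq\nn{M}q$ and $q+\eta\geq2\sqrt{q\eta}$, their vector field $f_\eta$ satisfies
\[
\nn{f-f_\eta}=\frac{\eta\nn{M\nabla S}}{q+\eta}\leq\frac12\sqrt{\eta\nn{M}}.
\]
Fix $\eta$ so that this is at most $\varepsilon/2$ on $K$. Now run the proof of Proposition~\ref{prop:approx} for these data, with the $n\times r$ factor $C=(c,0,\dots,0)$. All sufficiently late terms of the resulting sequence have inner dimension $r$ and satisfy \eqref{eq:close}.

\end{document}
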